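# A Short Proof That Path Planning in Hostile Environments Is NP-Complete on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Routing Plan problem, identical agents travel from a common start to a common target in a graph with traps. A trap eliminates the agent that triggers it and is then harmless for a known reload time. Kaczmarczyk, Schierreich, Tanujaya, and Xu showed that deciding whether a given number of agents can arrive is NP-complete, even on trees of maximum degree 3. We give a short, self-contained proof of this theorem. Our reduction from unary 3-Partition builds a tree with linearly many vertices, and its analysis rests on one counting inequality. Our proof of membership in NP compresses the description of a plan and allows reload times written in binary.

## 1 Introduction

A relief column must pass a row of checkpoints. Each checkpoint seizes one vehicle and is then busy for a while, so the column gets through only in close formation. The vehicles, however, arrive from the depot with gaps between them. Some can be parked in side roads and used later to close the gaps, but each parking place stays safe for only a limited time. In which order should the places be filled, and in which order emptied?

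This is an instance of Routing Plan, introduced by Kaczmarczyk, Schierreich, Tanujaya, and Xu [2026]. Their main complexity result is that the problem is NP-complete, even on trees of maximum degree 3. Their reduction from 3-Partition cuts the agents into widely separated batches and steers part of each batch into an auxiliary subtree. Five lemmas then control how the batches behave. For $3q$ numbers and target sum $B$, the tree has more than $100q^5B^5$ vertices.

**Our Contribution.** We reprove this NP-completeness theorem in full, by showing that the parking question above is already hard. Our tree is a path with pendant paths and has $8q(B+1)+12$ vertices. It needs no batches and no auxiliary subtree. A trap with reload time 2 admits only two agents in any three rounds, and three applications of this bound extract a filling order and an emptying order from any successful plan. For membership in NP, we replace long uneventful parts of a plan by repetitions, which can be counted in binary. The only external result we use is the strong NP-completeness of 3-Partition.

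The original membership proof goes through a separate theorem that bounds the length of a plan independently of the reload times. We neither need nor reprove that theorem. Our argument gives a length bound that is polynomial when the reload times are written in unary.

## 2 Related Work

**Planning with Reloading Traps.** The proof of Kaczmarczyk et al. [2026] is the only earlier one we know of. We keep three ideas from their reduction: starting from 3-Partition, storing agents in side branches, and ending with a row of traps whose reload times decrease to 1. The idea of treating the motion between trap events as token reconfiguration is also theirs. What changes is the encoding. They represent a triple by a batch of agents, whereas we read the partition from two orders on the storage places.

**Pebble Motion and Multi-Agent Path Finding.** Identical pebbles on a connected graph can be rearranged in quadratically many moves [Kornhauser, 1984]. We include this classical argument in Lemma 1. Geft [2026] obtains hardness of optimal multi-agent path finding on trees by treating pendant paths as stacks, including a reduction from 3-Partition. Our pendant paths also act as stacks, but his results rely on labels or colors, which our agents do not have.

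**Scheduling with Delays.** Yu, Hoogeveen, and Lenstra [2004] proved that finding two permutations with prescribed pointwise sums is strongly NP-hard. Our *schedules* are a variant with chain constraints, and the device of making all inequalities tight by fixing their total is familiar from that work. The chain constraints allow a short direct encoding of 3-Partition (Claim 1), so we do not use their theorem.

## 3 The Model

We write $[N]=\{1,\dots,N\}$. The *topology* is an undirected graph $G=(V,E)$ with $n$ vertices, among them a start $s$ and a target $t\neq s$. Each *trap* $r\in R\subseteq V\setminus\{s,t\}$ has a positive integer *reload time* $c(r)$. There are $m$ agents, called *assets*. The assets are listed individually in the input, while reload times may be given in binary.

A *plan* gives each asset a position in $V\cup\{\dagger\}$ in each round, where $\dagger$ marks elimination. A *step* is the transition from one round to the next. Plans obey the following rules.

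1. All assets begin on $s$. No asset returns to $s$, and none leaves $t$ or $\dagger$.
2. In each step, an asset waits, crosses an edge, or is eliminated. A vertex other than $s$ and $t$ holds at most one asset per round.
3. A trap $r$ is *active* in round $j$ unless it was triggered in one of the rounds $j-c(r),\dots,j-1$. It is *triggered* whenever it is active and occupied. Its occupant is then a *victim* and is on $\dagger$ in the next round.
4. After finitely many rounds, all assets are on $t$ or $\dagger$. Until then, some asset changes position in every step.

The assets that end on $t$ *survive*.

> **Routing Plan**
> *Input:* $G$, $s$, $t$, $R$, $c$, a set of $m$ assets, and a goal $k\in[m]$.
> *Question:* Does some plan let at least $k$ assets survive?

**Remark 1.** Rule 3 follows the verbal definition, examples, and proofs of Kaczmarczyk et al. Read literally, their formal condition 5 would also restart the reload period after a harmless visit. That reading conflicts with their Example 1 and would reduce the problem to finding a path with the fewest traps. Their formal conditions also allow an asset to be eliminated without being a victim. Our proofs hold whether or not this is allowed.

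## 4 The Existence of Short Certificates

A plan may spend exponentially many rounds waiting for a trap to reload. Cutting out such a wait would change the state of the traps, so we keep its duration and only make it easy to describe.

**Theorem 1.** *Routing Plan is in NP. Moreover, every Yes-instance has a solution of length $O(m(n^2+C))$, where $C$ is the largest reload time.*

*Proof.* We first consider motion without traps. Let $H$ be a graph with at most $n$ vertices. Define a graph $\Gamma$ on the subsets of $V(H)$ by joining $X$ to $Y$ if assets occupying $X$ can occupy $Y$ after one collision-free step in $H$ in which some asset moves. Steps are reversible, so $\Gamma$ is undirected. It may have loops.

**Lemma 1.** *If $\Gamma$ has a walk of length $\ell$ from $X$ to $Y$, then it has one of length $\ell'\le 3n^2$ with $\ell'\equiv\ell\pmod 2$.*

*Proof.* The sets $X$ and $Y$ have equally many vertices in each component of $H$. If $X\ne Y$, take a path in $H$ from some $u\in X\setminus Y$ to some $v\in Y\setminus X$. Move the assets on it one at a time: the one nearest to $v$ goes to $v$, and each subsequent one goes to where the previous one started. This replaces $u$ by $v$ in fewer than $n$ steps. Hence every component of $\Gamma$ has diameter less than $n^2$.

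If $\operatorname{dist}(X,Y)\equiv\ell\pmod 2$, we are done. Otherwise, some edge of the given walk has both ends at the same distance $d<n^2$ from $X$. This yields a closed walk of length $2d+1$ at $X$, which we put in front of a shortest path to $Y$. ◀

Now take a solution. Call a step *quiet* if no asset leaves $s$ or enters $t$ or $\dagger$, the set of active traps does not change, and no trap is triggered in the new round. Each asset accounts for at most four non-quiet steps: it leaves $s$, it triggers a trap, it enters $t$ or $\dagger$, and the trap it triggered becomes active again. So there are at most $4m$ non-quiet steps and at most $4m+1$ maximal runs of quiet steps.

Consider such a run of $\ell>3n^2$ steps. It is a walk in $\Gamma$, where $H$ is $G$ without $s$, $t$, and the currently active traps. Replace it by a *block* that performs and undoes its first step $(\ell-\ell')/2$ times, followed by the walk from Lemma 1. The new run has the same duration, triggers nothing, and ends with the same occupied vertices. After renaming assets, the rest of the plan therefore remains valid.

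If $\ell\ge C$, no trap is inactive during the run, since it would have become active again within the run. In that case we omit the block, which does not affect any trap. Every run now has at most $\max\{3n^2,C\}$ steps, which proves the length bound.

The certificate consists of $O(mn^2)$ explicit steps and $O(m)$ repetition counts in binary. The verifier simulates it, keeping the remaining reload time of each trap. For a block, it checks one copy of the two steps and checks that every trap they occupy stays inactive until the block ends. It then advances time by the length of the block. All of this takes polynomial time. ∎

## 5 Limits of Tractability on Trees

**Theorem 2.** *Routing Plan is NP-complete, even if the topology is a tree of maximum degree 3 and $k=1$.*

*Proof.* Membership is Theorem 1. We reduce from the following problem, which is NP-complete even when its numbers are written in unary [Garey and Johnson, 1979, problem SP15].

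> **3-Partition**
> *Input:* Positive integers $B$ and $b_1,\dots,b_{3q}$ with $B/4<b_i<B/2$ and $\sum_i b_i=qB$.
> *Question:* Can the numbers $b_i$ be split into $q$ groups of sum $B$ each?

The size bounds force every such group to be a triple.

**Construction.** Let $N=q(B+1)+1$. We first create disjoint paths, called *legs*, with a weight $w$ on each vertex.

- For each number $b=b_i$, there is an *item leg* $r_1,\dots,r_b$ with $w(r_h)=N+2+b-2h$.
- There are $q+1$ one-vertex legs, called *separators*. One is *light*, with weight $2$. The other $q$ are *heavy*, with weight $N+2+B$.

The legs have $N$ vertices in total, and all weights are at least 2. Each leg vertex $r$ is a *storage trap* with
$$c(r)=3w(r)-2 .$$

Next, we create the main path $s,\,e,\,v_1,\dots,v_{2N},\,g_0,\dots,g_{5N},\,t$. The *entry trap* $e$ has $c(e)=2$. The *spine* $v_1,\dots,v_{2N}$ has no traps. The *exit traps* have $c(g_x)=5N+1-x$. We join the first vertex of each leg to a spine vertex of its own, and set $m=9N+3$ and $k=1$.

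```
reload:    2                              5N+1   5N            1
     s --- e --- v1 --- v2 - ... - v2N --- g0 --- g1 - ... - g5N --- t
                 |      |
                 o      o    ...     legs of storage traps
                 |
                 o
```

This is a tree of maximum degree 3 with $8N+4$ vertices, and it can be built in polynomial time.

**Conception.** An unbroken file of $5N+2$ assets gets one survivor through the exit, but the entry leaves a gap in every third round. The gaps have to be closed by stored assets. Filling a storage trap takes two assets, a victim and an occupant, and hence three rounds of supply. Later, one storage trap is emptied every three rounds. A trap that is filled $\pi$-th from last and emptied $\sigma$-th must thus stay inactive for about $3(\pi+\sigma)$ rounds.

**Correctness.** A *schedule* is a pair of bijections $\pi,\sigma$ from the storage traps to $[N]$ such that both decrease along every leg, going away from the spine, and
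$$\pi(r)+\sigma(r)\le w(r)\qquad\text{for every storage trap } r .$$
We show that each of the two instances is a Yes-instance exactly when a schedule exists.

**Claim 1.** *A schedule exists if and only if the 3-Partition instance is a Yes-instance.*

*Proof.* The weights average $N+1$ on each item leg, and also over the separators. Their total is therefore $N(N+1)$, which is also the total of $\pi+\sigma$. So every schedule has $\pi+\sigma=w$ everywhere.

Write $\bar\sigma=N+1-\sigma$. Along an item leg, $w$ drops by 2 at each edge, so $\pi$ and $\sigma$ must each drop by exactly 1. Hence two bijections form a schedule if and only if:

- **(a)** each item leg $r_1,\dots,r_b$ has an offset $p$ with $\pi(r_h)=p+b+1-h$ and $\bar\sigma(r_h)=p+h$;
- **(b)** the light separator has $\pi=1$ and $\bar\sigma=N$, and each heavy separator has $\pi=\bar\sigma+B+1$.

Let $S=\{1+i(B+1): 0\le i\le q\}$. Then $[N]\setminus S$ consists of $q$ intervals of length $B$.

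Given a schedule, (a) says that $\pi$ and $\bar\sigma$ map each item leg onto the same interval. They therefore map the separators onto the same set of $q+1$ numbers. By (b), this set contains 1, and together with any $z\ne N$ it contains $z+B+1$. So it equals $S$. The item intervals thus tile $[N]\setminus S$, which gives the partition.

Conversely, a partition gives such a tiling and hence the offsets in (a). Give the heavy separators the $\bar\sigma$-values in $S\setminus\{N\}$. Then (a) and (b) define a schedule. ◀

**Claim 2.** *If a schedule exists, then some asset can survive.*

*Proof.* Shifting the round numbers, we send one asset from $s$ to $e$ in each of the rounds $-6N-1,\dots,3N+1$. Every third asset, starting with the first, is a victim. The others go on at once. They reach $v_1$ in those rounds from $-6N+1$ to $3N+2$ that are not divisible by 3.

A *push from $u$ to $v$* moves every asset on the $u$–$v$ path, excluding $v$ itself, one edge towards $v$. Assets on exit traps advance unless they are victims. Assets on the spine and the legs move only as follows.

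1. The $2N$ arrivals before round $-3N$ fill the spine, by pushes from $e$ to $v_{2N}$.
2. For $i=N,\dots,1$, in rounds $1-3i$ and $2-3i$ we push from $e$ to the trap $r$ with $\pi(r)=i$. Since $\pi$ decreases along legs, the path leading to $r$ is already full. The first push triggers $r$, and the second leaves an asset on it.
3. In each of the rounds $1,\dots,3N+2$ we push to $g_0$. In round $3i$, the push starts at the trap $r$ with $\sigma(r)=i$. Since $\sigma$ decreases along legs, the path from $r$ is still full, so only $r$ is vacated. In the other rounds, the push starts at $e$.
4. In the next $2N$ rounds, the assets on the spine advance into $g_0$.

A storage trap $r$ is occupied exactly from round $1-3\pi(r)$ to round $3\sigma(r)-1$. These rounds differ by at most $3w(r)-2=c(r)$, so $r$ claims no second victim.

Thus $5N+2$ assets enter $g_0$ in consecutive rounds. By induction, $g_x$ receives $c(g_x)+1$ consecutive assets and eliminates only the first. One asset passes $g_{5N}$ and reaches $t$. Some asset moves in every step, so the plan is valid. ◀

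**Claim 3.** *If some asset can survive, then a schedule exists.*

*Proof.* Fix a plan and a survivor.

*Some exit trap is triggered only once.* Suppose that $e$ is triggered $d$ times. The survivor and the victims of all other traps have each stood on $e$ while it was inactive. They therefore number at most
$$\min\{2d,\;m-d\}\le 2m/3=6N+2 .$$
Each of the $5N+1$ exit traps is triggered at least once, which leaves at most $N$ further triggers outside $e$. So some exit trap is triggered exactly once. Let $g_x$ be the one with least index. The traps $g_0,\dots,g_{x-1}$ use at least $x$ of the further triggers. Hence $x\le N$, and the storage traps are triggered at most $N-x$ times in total.

*The convoy.* Number the rounds so that $g_x$ is triggered in round 1. Then $g_x$ can be occupied only in rounds $1,\dots,5N+2-x$. Let the *convoy* consist of the survivor and one victim of each of $g_x,\dots,g_{5N}$. It has $5N+2-x$ members, and all of them visit $g_x$. So a different member stands on $g_x$ in each of these rounds.

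*The inequality.* The trap $e$ is never inactive three rounds in a row, so it is inactive in at most $2(u+1)/3$ of any $u$ consecutive rounds. Let $j\le 3N-2x$. If each of $y$ assets stands on the inactive trap $e$ in one of the rounds $j,\dots,3N+1-2x$, then
$$y\;\le\;2N+2-\tfrac23\,(j+2x). \tag{1}$$
This applies to the convoy members that are on $s$ or $e$ in round $j$. Indeed, each of them must still reach $g_x$ by round $5N+2-x$, and $g_x$ is $2N+1+x$ edges away from $e$.

*All storage traps are full in round 0.* In round 0, no member has reached $g_x$. At most $2N+x$ members are on the main path strictly between $e$ and $g_x$. At most $N-x$ are on storage traps, because an occupied trap has been triggered. So at least
$$(5N+2-x)-(2N+x)-(N-x)=2N+2-x$$
members are on $s$ or $e$. By (1), there are at most $2N+2-4x/3$ such members. Hence $x=0$, and all these bounds are tight. In particular, every storage trap holds a convoy member in round 0. Each of the $N$ storage traps is therefore triggered before round 0, and none is triggered twice.

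*The two orders.* For a storage trap $r$, let $\alpha(r)$ be the round just before it is triggered. Let $\beta(r)$ be the round just after the last one in which it holds a convoy member. Then $\alpha(r)<0<\beta(r)$. Since $r$ is triggered only once,
$$\beta(r)-\alpha(r)\le c(r)+2=3w(r). \tag{2}$$
Let $\pi$ number the storage traps by decreasing $\alpha$, and let $\sigma$ number them by increasing $\beta$, breaking ties arbitrarily. A leg can be entered and left only at its spine end, and every convoy member that enters it also leaves it. So, going away from the spine, $\alpha$ strictly increases and $\beta$ strictly decreases. Thus $\pi$ and $\sigma$ both decrease along every leg.

*We have $\alpha(r)\le-3\pi(r)$.* Put $i=\pi(r)$ and $j=\alpha(r)$. The $i$ traps with $\pi\le i$ are empty in round $j$ and are triggered after round $j$ but before round 0. Consider their $i$ victims together with the convoy. In round $j$, none of these assets has reached $g_0$, and at most $3N-i$ are on the spine or the legs. So at least
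$$(5N+2+i)-(3N-i)=2N+2+2i$$
of them are on $s$ or $e$. The victims among these pass $e$ before round 0, so (1) counts them too. It gives $2i\le-2j/3$, that is, $j\le-3i$.

*We have $\beta(r)\ge 3\sigma(r)$.* Put $i=\sigma(r)$ and $j=\beta(r)$. We may assume $j\le 3N$, as otherwise there is nothing to prove. In round $j$, the $i$ traps with $\sigma\le i$ hold no convoy member, and $5N+2-j$ members have yet to reach $g_0$. So at least
$$(5N+2-j)-(3N-i)=2N+2+i-j$$
members are on $s$ or $e$. Now (1) gives $i-j\le-2j/3$, that is, $j\ge3i$.

These two bounds and (2) give $\pi(r)+\sigma(r)\le w(r)$ for every $r$. Hence $(\pi,\sigma)$ is a schedule. ◀

Claims 1–3 show that the two instances are equivalent. ∎

As in the original paper, hardness for $k=1$ also rules out approximation, because a multiplicative approximation distinguishes a zero optimum from a positive one.

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm approximates the maximum number of survivors within any multiplicative factor, even on trees of maximum degree 3.*

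## 6 Conclusions

Routing Plan is hard on trees for a simple reason: traps can serve as storage with an expiry time, and using them all means choosing two permutations with bounded sums. Claims 2 and 3 use no property of the particular legs or of their positive weights, so they may be useful in other reductions.

Our construction uses reload times that grow with the input and an unbounded number of leaves. It would be interesting to know whether the problem remains hard on trees when either quantity is bounded by a constant.
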